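# Formation Control with Three-Layer Neural Networks and RISE Feedback: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the theorem of Aryankia and Selmic on leader-following formation control of uncertain, second-order agents over a strongly connected directed graph. Their controller combines a three-layer neural network (NN) with robust integral of the sign of the error (RISE) feedback. The theorem cannot be proved as stated, because it is false: for three linear agents with a small output-layer learning rate, every choice of constant feedback gains admits an unbounded Filippov solution. We give a short proof of its full conclusion, semi-globally, after either of two corrections. In the first, the main feedback gain starts large enough and grows quadratically in time, and all of the original plants and graphs are covered. In the second, the gains are constant and large enough, under a symmetry condition on the graph and input matrices and one more derivative bound on the leader. The proof rests on a cancellation among the three tuning laws and needs no approximation property of the NN.

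**Index Terms**—Formation control, multi-layer neural networks, nonlinear multi-agent systems, RISE feedback.

## I. Introduction

In leader-following formation control, agents must reach prescribed displacements from a leader that only some of them observe. When the dynamics are uncertain, NN-based controllers usually guarantee only a bounded error. The RISE feedback of Xian *et al.* [2] can remove this error with a continuous input. Its signum gain was made adaptive in [3], [4].

Aryankia and Selmic [1] combined adaptive RISE feedback with a three-layer NN. Their Theorem 1 asserts bounded signals and asymptotic formation on every strongly connected directed graph, for constant gains above thresholds that depend only on the graph. The argument uses a Taylor expansion of the NN, a remainder estimate, an auxiliary integral function, and a Lyapunov function containing all estimation errors. It also treats a certain matrix product as symmetric and positive definite. We show that the statement itself fails, and we prove corrected statements by a shorter route. We know of no earlier correction or alternative proof.

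Several ingredients come from earlier work. The leakage in the tuning laws is the $e$-modification of [5], and passivity of multilayer tuning laws was studied in [6]. Separating the weight bounds from the RISE analysis is the modular idea of [7]. Bounding the errors before proving convergence is also the order followed in [8]. Asymptotic tracking with an unbounded gain and a bounded input is known from funnel control [9], [10]. The closest constant-gain result is [11], which places the graph matrix in the Lyapunov function, for undirected graphs, known input matrices, and a fixed signum gain.

The contributions are the following.

1. A weighted sum of the three tuning laws bounds the NN weights independently of the plant (Lemma 2). This removes the ideal weights, Lemmas 3 and 4 of [1], and Assumptions 4 and 5 of [1].
2. One scalar differential inequality then gives the conclusion of [1, Theorem 1] for all of its plants and graphs, if the main gain is $k_0(1+t)^2$ with $k_0$ large. An integration by parts covers large constant gains under an additional symmetry and smoothness assumption (Theorem 1).
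3. The original statement is refuted, and no bounded choice of feedback gains repairs it in general (Theorem 2).

Section II formulates the problem and bounds the weights. Section III proves the corrected theorem. Section IV gives the counterexamples, and Section V concludes.

## II. Problem Formulation and Preliminaries

### A. Notations

The Euclidean, Manhattan, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_F$. The all-one vector is $\mathbf 1$. Omitting the agent index denotes a stacked vector or a block diagonal matrix, and $z_{ij}$ is the $j$-th entry of $z_i$. The set-valued signum $\mathrm{Sgn}$ acts entrywise, with $\mathrm{Sgn}(0)=[-1,1]$.

### B. Graph Theory

The $N$ agents communicate over a strongly connected directed graph with weights $a_{ij}\ge0$ and Laplacian $L$. The leader weights $b_i\ge0$ are not all zero. Put $H=L+\mathrm{diag}(b_i)$. The following fact is standard; see [12].

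**Lemma 1.** There is a positive diagonal matrix $P$ with $PH+H^TP>0$.

*Proof:* By the Perron–Frobenius theorem, $\pi^TL=0$ for a positive vector $\pi$. For $P=\mathrm{diag}(\pi_i)$,
$$2y^TPHy=\sum_{i,j}\pi_ia_{ij}(y_i-y_j)^2+2\sum_i\pi_ib_iy_i^2,$$
which is positive unless $y=0$. ∎

In particular, $H$ is invertible. Write $\mathcal H=H\otimes I_n$ and $Q=\mathcal H^{-1}$.

### C. Problem Formulation

The agents and the leader obey
$$\dot p_i=v_i,\quad \dot v_i=f_i(p_i,v_i)+g_i(p_i,v_i)u_i+w_i(t),\qquad \dot p_l=v_l,\quad \dot v_l=f_l, \tag{1}$$
where $p_i,v_i,u_i\in\mathbb R^n$ and $f_i,g_i$ are unknown $\mathcal C^2$ functions. We keep the first three assumptions of [1].

**Assumption 1.** The signals $p_l,v_l,f_l,\dot f_l$ are bounded.

**Assumption 2.** Each $g_i$ is symmetric, and $\underline gI\le g_i^{-1}\le\bar gI$ for positive constants $\underline g,\bar g$.

**Assumption 3.** The signals $w_i,\dot w_i,\ddot w_i$ are bounded.

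Let $\mathbf x=(p,v)$ and $\mathcal G=g^{-1}$. For constant displacements $d_i$, the desired motion is $\mathbf x_d=(\mathbf 1\otimes p_l+d,\ \mathbf 1\otimes v_l)$, and the objective is
$$p_i-p_l-d_i\to0,\qquad v_i-v_l\to0. \tag{2}$$
For $k_1,k_2>0$, define
$$e=\mathcal H(p-\mathbf 1\otimes p_l-d),\qquad \zeta=\dot e+k_1e,\qquad r=\dot\zeta+k_2\zeta, \tag{3}$$
and put $\chi=(e,\zeta,r)$. Agent $i$ obtains $\zeta_i$ from its neighbors. The adaptive gain of [1] is
$$\kappa_i=\|\zeta_i\|_1-\|\zeta_i(0)\|_1+\tau_i,\qquad \tau_i(t)=k_2\int_0^t\|\zeta_i\|_1\,dt'. \tag{4}$$

### D. Neural Networks

The NN of agent $i$ has input and output
$$\mathcal X_i=(1,p_i,v_i,\zeta_i,\|V_i\|_F,\|Z_i\|_F,\|W_i\|_F,\kappa_i),\qquad \hat N_i=W_i^T\sigma_1\big(Z_i^T\sigma_2(V_i^T\mathcal X_i)\big).$$
The hidden layers have $m_1$ and $m_2$ neurons. The maps $\sigma_2$ and $\sigma_1$ apply the sigmoid entrywise and append a bias entry $1$. Their Jacobians are $\sigma_2'$ and $\sigma_1'$. The tuned weights carry no hats here, since ideal weights are not needed. With the agent index omitted, the tuning laws of [1] are
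$$\begin{aligned}
\dot W&=\alpha\big[k_2(\sigma_1-\sigma_1'Z^T\sigma_2-\sigma_1'Z^T\sigma_2'V^T\mathcal X)\zeta^T-\|\zeta\|_1W\big],\\
\dot Z&=\beta\big[k_2(\sigma_2-\sigma_2'V^T\mathcal X)\zeta^TW^T\sigma_1'-\|\zeta\|_1Z\big],\\
\dot V&=\gamma\big[k_2\mathcal X\zeta^TW^T\sigma_1'Z^T\sigma_2'-\|\zeta\|_1V\big],
\end{aligned} \tag{5}$$
with learning rates $\alpha,\beta,\gamma>0$.

**Lemma 2.** Along (5), the weights and $\hat N_i$ are bounded by a constant that depends only on the initial weights, the learning rates, $k_2$, and $m_2$. If the initial weights are zero, then also
$$\|\hat N_i\|\le\alpha_i(m_2+1)\tau_i. \tag{6}$$

*Proof:* Omit the index and set
$$E=\frac{\|W\|_F^2}{2\alpha}+\frac{\|Z\|_F^2}{2\beta}+\frac{\|V\|_F^2}{\gamma},$$
$$q_1=\zeta^TW^T\sigma_1'Z^T\sigma_2,\qquad q_2=\zeta^TW^T\sigma_1'Z^T\sigma_2'V^T\mathcal X.$$
Apart from leakage, the three laws contribute $k_2(\zeta^T\hat N-q_1-q_2)$, $k_2(q_1-q_2)$, and $2k_2q_2$ to $\dot E$. The terms $q_1,q_2$ cancel, leaving
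$$\dot E=k_2\zeta^T\hat N-\|\zeta\|_1\big(\|W\|_F^2+\|Z\|_F^2+2\|V\|_F^2\big). \tag{7}$$
Let $M=\sqrt{2\alpha(m_2+1)}$ and $\mu=2\min\{\alpha,\beta,\gamma\}$. Then $\|\hat N\|\le M\sqrt E$ and
$$\dot E\le\|\zeta\|_1\big(k_2M\sqrt E-\mu E\big).$$
Hence $E\le\max\{E(0),(k_2M/\mu)^2\}$. The same inequality gives $\sqrt E\le\sqrt{E(0)}+M\tau/2$, which yields (6). ∎

## III. Controller Design

### A. RISE Feedback

For a positive $\mathcal C^1$ gain $k(t)$, consider
$$u_i=-k(t)\zeta_i+k(0)\zeta_i(0)-\int_0^t\big[(k_2k-\dot k)\zeta_i+\hat N_i+\kappa_is_i\big]dt',\qquad s_i\in\mathrm{Sgn}(\zeta_i). \tag{8}$$
The choice $k\equiv k_3+k_4$ is exactly the controller of [1]. For any $k$, the input is continuous and needs no acceleration measurement. Equivalently,
$$\dot u_i=-kr_i-\hat N_i-\kappa_is_i,\qquad u_i(0)=0. \tag{9}$$

As in [1], solutions are taken in the sense of Filippov, and differential relations hold almost everywhere. The state consists of $\mathbf x,u,\tau$, and the weights. The right-hand side is upper semicontinuous, with nonempty compact convex values. For such inclusions, local solutions exist, bounded solutions can be continued, and locally uniform limits of solutions are solutions [13, §7].

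Since $\dot\zeta_{ij}=0$ almost everywhere on $\{\zeta_{ij}=0\}$,
$$r_{ij}s_{ij}=\tfrac{d}{dt}|\zeta_{ij}|+k_2|\zeta_{ij}|,\qquad |\dot\kappa_i|=|r_i^Ts_i|\le\|r_i\|_1. \tag{10}$$

From (1) and (3), $\mathcal GQr=u+\phi$, where
$$\phi=\mathcal G\big[f+w-\mathbf 1\otimes f_l+Q\big((k_1+k_2)\dot e+k_1k_2e\big)\big].$$
Differentiating gives the error system
$$\mathcal GQ\dot r=-kr-\kappa s-\hat N+F,\qquad F=\dot\phi-\dot{\mathcal G}Qr, \tag{11}$$
where $\kappa s$ stacks the vectors $\kappa_is_i$.

The signal $\omega=(p_l,v_l,f_l,\dot f_l,w,\dot w)$ is bounded. By (3), the quantities $\dot e$, $\ddot e$, $\mathbf x-\mathbf x_d$, and $\dot{\mathbf x}-\dot{\mathbf x}_d$ are linear in $\chi$. Therefore $F=F(e,\zeta,r,\omega)$ is a $\mathcal C^1$ function that does not depend on $k$.

### B. Stability Analysis

In this subsection, $k(t)=k_0(1+t)^2$ or $k(t)\equiv k_0$, with $k_0\ge1$. Fix the system (1), the graph, the displacements, all other design parameters, and a bound $R$ on $\|\mathbf x(0)\|$ and the initial weights. The positive constants $c,C$ depend only on these data, and never on $k_0$, the solution, or time. They may change from line to line.

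Consider a maximal solution on $[0,t_{\max})$. Let $t_1$ be the first time at which $\max_i|\kappa_i|=k_0^{1/3}$, with $t_1=t_{\max}$ if there is none.

**Lemma 3.** Under Assumptions 1–3 and for all sufficiently large $k_0$,
$$\|r(t)\|\le C\Big(e^{-ck_0t}+\frac{k_0^{1/3}}{k(t)}\Big),\qquad \|\chi(t)\|\le C,\qquad 0\le t<t_1. \tag{12}$$

*Proof:* Put $y=Qr$ and $U=y^T(P\otimes I_n)\mathcal Gy$. The matrix $(P\otimes I_n)\mathcal G$ is symmetric, and $c\|r\|^2\le U\le C\|r\|^2$. Since $u(0)=0$, we have $U(0)\le U_0$ with $U_0$ independent of $k_0$.

As long as $U\le U_0+1$, the stable filters (3) give $\|\chi\|\le C$, so $F$ and $\dot{\mathcal G}$ are bounded by $C$. By (11), Lemmas 1 and 2, and Young's inequality, for large $k_0$,
$$\dot U\le-4ckU+CU+Ck_0^{1/3}\sqrt U\le-2ckU+C_1k_0^{2/3}/k.$$
Since $\dot k\le2k$, the function
$$\bar U=U_0e^{-2ck_0t}+\frac{C_1k_0^{2/3}}{ck^2}$$
satisfies $\dot{\bar U}\ge-2ck\bar U+C_1k_0^{2/3}/k$ once $ck_0\ge4$. Thus $U\le\bar U\le U_0+\frac12$ for large $k_0$. The level $U_0+1$ is never reached, and (12) follows. ∎

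The next assumption is used only for a constant gain.

**Assumption 4.** There is a positive diagonal $\mathcal C^1$ matrix $\Lambda(\mathbf x)=\mathrm{diag}(\lambda_{ij})$ such that $S=\Lambda\mathcal GQ$ is symmetric and positive definite for every $\mathbf x$. In addition, $\dot f_l$ is Lipschitz in time.

Under this assumption, define
$$\nu=\max_{i,j}\ \sup_{t\ge0}\Big|\frac{d}{dt}\log\lambda_{ij}(\mathbf x_d(t))\Big|.$$
This number is finite by Assumption 1, and it is zero for constant $\Lambda$.

**Remark 1.** The proof in [1] tacitly uses Assumption 4 with $\Lambda=I$. It treats $\mathcal GQ$ as symmetric and positive definite, and its Remark 5 bounds the derivative of a term containing $\dot f_l$.

The symmetry condition holds for a single agent. It also holds when $H$ is symmetric and either every $g_i$ is diagonal (take $\Lambda=g$), or $g_i=\rho_i(p_i,v_i)g_0$ with scalars $\rho_i>0$ and a constant matrix $g_0$ (take $\Lambda=\mathrm{diag}(\rho_i)\otimes I_n$). The condition on the leader follows from Assumption 1 if $f_l$ is a $\mathcal C^2$ function of $(p_l,v_l)$.

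**Theorem 1.** Let the graph be strongly connected with some $b_i>0$, and let Assumptions 1–3 hold. Take any $k_1,k_2>0$, any positive learning rates, and any layer widths. Suppose that either

- **(a)** $k(t)=k_0(1+t)^2$; or
- **(b)** $k(t)\equiv k_0$, Assumption 4 holds, and $k_2>\nu$.

For every $R$ there is $k^*$, depending on $R$, the system, and the other design parameters, with the following property. If $k_0\ge k^*$, every maximal solution of (1), (4), (5), (8) with initial states and weights bounded by $R$ exists for all $t\ge0$. The signals $\mathbf x,\chi,u,\dot u,\kappa,\hat N$ and the weights are bounded, $\zeta\to0$, and (2) holds.

*Proof:* It suffices to show that
$$|\kappa_i|\le C\quad\text{on }[0,t_1). \tag{13}$$
Indeed, (13) gives $t_1=t_{\max}$ for large $k_0$. Lemmas 2 and 3, together with (4) and $u=\mathcal GQr-\phi$, then bound the whole state, so $t_{\max}=\infty$. By (9) and (12), $\dot u$ is bounded. Since $\tau$ is bounded, $\zeta$ is integrable. Its derivative is bounded, so $\zeta\to0$. Then (3) gives $e,\dot e\to0$, which is (2).

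*Case (a).* The bound on $r$ in (12) is integrable. By (10) and $\kappa_i(0)=0$,
$$|\kappa_i|\le\sqrt n\int_0^{t_1}\|r\|\,dt\le C\big(k_0^{-1}+k_0^{-2/3}\big).$$
This proves (13).

*Case (b).* By (3) and (12), $\|\chi\|\le C(e^{-ct}+k_0^{-2/3})$. Put $T=c^{-1}\log k_0$. For $t<t_1$ with $t\le T$, (10) and (12) give $|\kappa_i|\le C(k_0^{-1}+k_0^{-2/3}T)\le C$. It remains to consider $[T,t_1)$, where
$$\|\chi\|\le Ck_0^{-2/3},\qquad 1\le\|\mathcal X_i\|\le Ck_0^{1/3}. \tag{14}$$

By (5) and Lemma 2, the weight derivatives are at most $C\|\mathcal X_i\|\|\zeta_i\|$. Hence $\|\dot{\mathcal X}_i\|\le C$, and the chain rule gives
$$\|\dot{\hat N}_i\|\le C\big(1+\|\mathcal X_i\|^2\|\zeta_i\|\big)\le C.$$
Since $\omega$ is Lipschitz, the signal $\Delta=\Lambda\big(F(e,\zeta,0,\omega)-\hat N\big)$ satisfies $\|\Delta\|+\|\dot\Delta\|\le C$.

Multiply (11) by $r^T\Lambda$. Replacing the argument $r$ of $F$ by $0$ costs at most $C\|r\|^2$, as does the term $\frac12r^T\dot Sr$. For large $k_0$, both are absorbed by $-k_0r^T\Lambda r$. By the symmetry of $S$,
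$$\tfrac{d}{dt}\big(\tfrac12r^TSr\big)\le r^T\Delta-r^T\Lambda\kappa s.$$
We integrate by parts, as in [2], by setting
$$J=\tfrac12r^TSr-\zeta^T\Delta+\sum_{i,j}\lambda_{ij}\kappa_i|\zeta_{ij}|.$$
Then $|J|\le C$ by (14), and (10) gives
$$\dot J\le\zeta^T(k_2\Delta-\dot\Delta)+\sum_{i,j}\big[\lambda_{ij}\dot\kappa_i-(k_2\lambda_{ij}-\dot\lambda_{ij})\kappa_i\big]|\zeta_{ij}|.$$
For large $k_0$, (14) and $k_2>\nu$ imply $c\le k_2\lambda_{ij}-\dot\lambda_{ij}\le C$. Also $|\dot\kappa_i|\le C$ and $|\kappa_i-\tau_i|\le C$. Therefore
$$\dot J\le\sum_i(C-c\tau_i)\dot\tau_i.$$
Integrating from $T$, where $\tau_i\le C$, gives $\sum_i(\frac c2\tau_i^2-C\tau_i)\le C$. Thus $\tau_i\le C$, which proves (13). ∎

**Remark 2.** Neither case is the statement of [1]. Case (a) keeps all of its plants and graphs, but the prescribed gain is unbounded and would amplify measurement noise. Case (b) keeps its controller but restricts the system. In both cases the gain threshold depends on more than the graph. The next section shows that changes of this kind are necessary.

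## IV. Counterexamples

Take $N=n=3$, $a_{ij}=4$ for all $i\ne j$, and $b_i=1$, so that $H=13I-4\mathbf 1\mathbf 1^T$. The leader rests at the origin, and $d_i$ is the $i$-th unit vector. For any $\theta\ge0$ and $\varepsilon>0$, set
$$f_i=-\theta v_i,\qquad g_i=I+10h_ih_i^T,\qquad h_i=2\cdot\mathbf 1+d_i,\qquad w_i=\varepsilon\mathbf 1. \tag{15}$$
Assumptions 1–3 hold. Use the widths $m_1=13$ and $m_2=28$ prescribed in [1], and common learning rates $\alpha,\beta,\gamma>0$ with $\alpha\le10^{-3}$. The agents start in formation, with $p_i(0)=d_i$, $v_i(0)=0$, and zero weights.

**Theorem 2.** For all $k_1,k_2>0$ and every bounded positive $\mathcal C^1$ gain $k(t)$, this closed loop has a Filippov solution on which $(\mathbf x,u,\kappa)$ is unbounded.

*Proof:* We first reduce the system by symmetry. Permute the agents and the coordinates simultaneously, together with the corresponding columns of $W_i$ and rows of $V_i$. This preserves the closed loop and its initial state. Call a state or vector *symmetric* if every such permutation fixes it. A symmetric stacked vector has entries $z_{ii}=z^\bullet$ and $z_{ij}=z^\circ$ for $j\ne i$.

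At a symmetric state, every symmetric $s$ gives a symmetric velocity. The inclusion therefore restricts to the symmetric states, where all $\kappa_i$ have a common value $\kappa$. For symmetric $z$,
$$(\mathcal Hz)^\circ=5z^\circ-4z^\bullet,\qquad (gz)^\circ=81z^\circ+60z^\bullet,\qquad (gz)^\bullet=120z^\circ+91z^\bullet.$$
Thus $(\mathcal Hgz)^\circ=-75z^\circ-64z^\bullet$. From (1), (3), and (9),
$$\ddot\zeta^\circ=75(\kappa s^\circ+\hat N^\circ)+64(\kappa s^\bullet+\hat N^\bullet)+\eta^\circ,\qquad \eta=\mathcal H\big((k_1-\theta)\dot v-kgr\big).$$
Since $\zeta(0)=0$, we have $\kappa\ge\tau_i$. Then (6) gives $|75\hat N^\circ+64\hat N^\bullet|\le139\cdot29\,\alpha\kappa\le5\kappa$. Consequently,
$$s^\circ\ddot\zeta^\circ\ge6\kappa-|\eta^\circ|\qquad\text{whenever }s^\circ=\pm1. \tag{16}$$

Next we select a solution. By Lemma 2, the weights are bounded and the equations for $(\mathbf x,u,\tau)$ have linear growth. The symmetric solutions from the given initial state therefore exist for all time. On bounded intervals they are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, they form a nonempty compact set under locally uniform convergence. Choose one that maximizes the continuous functional
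$$\int_0^\infty e^{-t}\min\{1,|\zeta^\circ(t)|\}\,dt. \tag{17}$$

Suppose that $(\mathbf x,u,\kappa)$ is bounded on this solution. Then $\dot v,r,\dot u,\ddot v$ are bounded, and $\zeta$ is integrable by (4). Hence $\zeta\to0$ and $e,v\to0$. Since $\ddot v$ is bounded, $\dot v\to0$, and so $r,\eta\to0$. On the other hand, $\dot\zeta(0)=\varepsilon\mathbf 1\ne0$, so $\kappa(t)\ge\tau_i(1)>0$ for $t\ge1$. The right side of (16) therefore exceeds a positive constant after some time.

From then on, the second derivative of $|\zeta^\circ|$ exceeds that constant wherever $\zeta^\circ\ne0$. As $\zeta^\circ$ is bounded, it has arbitrarily late zeros. Convexity excludes an excursion between two such zeros. Hence $\zeta^\circ=\dot\zeta^\circ=0$ on some interval $[T,\infty)$ on which the right side of (16) is positive.

Restart the symmetric system at time $T$ with $s^\circ\equiv1$ and $s^\bullet\in\mathrm{Sgn}(\zeta^\bullet)$. The derivation of (16) still applies, and its right side is continuous. Thus $\zeta^\circ>0$ on some interval $(T,T+\delta]$, so the choice $s^\circ=1$ is admissible there. Continue this arc as a symmetric solution. It agrees with the chosen solution up to $T$ and has a larger value of (17), a contradiction. ∎

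**Remark 3.** Theorem 2 includes all constant gains allowed by [1, Theorem 1], which places no restriction on the positive learning rates. The faulty step is visible in the example. For $z^\circ=1$, $z^\bullet=0$, and $r=\mathcal Hgz$, the term $r^T\mathcal GQr$ in the Lyapunov function of [1] equals $-450$. The simulations of [1] add a dead zone to the adaptation of $\kappa_i$, so they concern a different closed loop.

**Remark 4.** The NN assumptions of [1] do not exclude the example. They require bounded constant weights whose approximation residual, with two time derivatives, is bounded on bounded motions. For $\theta=k_1+k_2$, the function to be approximated [1, (41)] reduces to
$$k_2v_i+k_1k_2(p_i-d_i+g_i^{-1}v_i).$$
Every fixed network that reads only $(p_i,v_i)$ leaves a smooth residual with this property.

**Remark 5.** The threshold in Theorem 1 must depend on $R$, even under Assumption 4. Take $N=n=1$, $b_1=g_1=1$, $f_1=v^2$, and $w_1=d_1=p_l=0$. Start with zero weights, $p(0)=0$, and $v(0)=v_0\ge1$.

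While $t\le1$ and $v$ is nondecreasing, we have $0\le p\le v$. Then (4), (8), and Lemma 2 give $|u|\le Kv$, where $K$ depends on the design parameters but not on $v_0$. If $v_0>\max\{2K,2\}$, the inequality $\dot v\ge v^2/2$ persists, and $v$ escapes to infinity by time $2/v_0<1$.

## V. Conclusion

The formation theorem of [1] is false as stated, and larger constant feedback gains do not repair it. Its conclusion holds semi-globally for all of the original plants and graphs when the main gain starts large enough and grows quadratically. It also holds with large constant gains under Assumption 4. Both results follow from the identity (7) and the estimate (12), and neither uses the approximation ability of the NN. Whether constant gains suffice for scalar agents on every strongly connected directed graph is not settled here.

## References

[1] K. Aryankia and R. R. Selmic, "Formation control of nonlinear multi-agent systems using three-layer neural networks," arXiv:2203.04381, 2022.

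[2] B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 49, no. 7, pp. 1206–1211, 2004.

[3] B. Bidikli, E. Tatlicioglu, A. Bayrak, and E. Zergeroglu, "A new robust 'integral of sign of error' feedback controller with adaptive compensation gain," in *Proc. IEEE Conf. Decision and Control*, 2013.

[4] Q. Yang, S. Jagannathan, and Y. Sun, "Robust integral of neural network and error sign control of MIMO nonlinear systems," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 12, 2015.

[5] K. S. Narendra and A. M. Annaswamy, "A new adaptive law for robust adaptation without persistent excitation," *IEEE Trans. Autom. Control*, vol. 32, no. 2, 1987.

[6] F. L. Lewis, A. Yesildirek, and K. Liu, "Multilayer neural-net robot controller with guaranteed tracking performance," *IEEE Trans. Neural Netw.*, vol. 7, no. 2, 1996.

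[7] P. M. Patre, W. MacKunis, K. Dupree, and W. E. Dixon, "Modular adaptive control of uncertain Euler–Lagrange systems with additive disturbances," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[8] A. K. Gkesoulis, C. K. Verginis, G. C. Karras, and C. P. Bechlioulis, "Integrating prescribed performance and RISE control for asymptotic tracking of uncertain high-order nonlinear systems," arXiv:2610.04465, 2026.

[9] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. IEEE Conf. Decision and Control*, 2019, pp. 4228–4233.

[10] J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," arXiv:2012.14580.

[11] C. F. Nino, O. S. Patil, S. C. Edwards, and W. E. Dixon, "Distributed RISE-based control for exponential heterogeneous multi-agent target tracking of second-order nonlinear systems," arXiv:2503.14418, 2025.

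[12] H. Zhang, Z. Li, Z. Qu, and F. L. Lewis, "On constructing Lyapunov functions for multi-agent systems," *Automatica*, vol. 58, pp. 39–42, 2015.

[13] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Dordrecht: Kluwer, 1988.
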